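# Optimal-Rate Performance Guarantees for Partial Domain Adaptation via Debiased Partial Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial domain adaptation (PDA), a predictor is trained on labeled source data and deployed on an unlabeled target domain that contains only some of the source classes. Naram et al. (2025) bounded its target loss using an empirical partial Wasserstein distance and a non-computable term $2L_f$. However, with $n$ samples per domain and features in dimension $d$, their alignment terms can be of order $n^{-1/d}$ even for identical domains, and label noise makes the bound vacuous. In this work, we derive a bound with a debiased alignment term. It holds for every pair of distributions and for learned bounded features. Its non-computable term never exceeds $2L_f$ and can vanish under label noise. For $d\ge5$ and domains that match after reweighting and transport, the new term is of order $n^{-2/d}$ when the features have a bounded density, and $n^{-3/(2d)}$ in general. We prove that no valid bound improves on either rate. We also obtain faster rates than $n^{-1/d}$ when the weights must be learned.

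## 1. Introduction

A guarantee for unsupervised domain adaptation should say, from labeled source data and unlabeled target data, how large the target loss can be. In PDA, it must also discount the source classes that are absent from the target (Cao et al., 2018).

Naram et al. (2025) obtained such a guarantee by solving a partial optimal transport problem between the two samples of features. Their inequality holds for every sample, and they extend it to the population loss by a PAC-Bayesian argument. This approach charges each target point at least its distance to the source sample, which is typically $n^{-1/d}$. The charge remains even when the feature map aligns the domains perfectly.

In this work, we describe a partial transport plan by functions on the data space, which we call a *transport rule*. We pay for the mass that the rule moves or discards. We then bound the remaining mismatch by counting collisions between features at several scales. Since there are about $n^2$ pairs of points, collisions are informative down to distance $n^{-2/d}$.

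**Contributions.** Our main result is Theorem 3.4. Specifically, we:

- strengthen the inequality of Naram et al. on every sample, and show that no inequality valid for all samples avoids the order $n^{-1/d}$;
- prove a high-probability bound that avoids it, uniformly over learned features and weights, with a non-computable term no larger than theirs;
- determine the rate of this bound and prove matching lower bounds;
- give choices of weights for label shift and for smooth covariate shift.

The table shows the worst-case amount by which the computable part of a bound exceeds the target loss, for $d\ge5$ and fixed confidence. The conditions in the first column affect only the size of our bound, and are not needed for its validity.

| Relation between the domains | Naram et al., at best | This work | Lower bound for any valid bound |
|---|---|---|---|
| Label shift, bounded feature density | $n^{-1/d}$ | $n^{-2/d}$ | $n^{-2/d}$ |
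| Label shift, arbitrary features | $n^{-1/d}$ | $n^{-3/(2d)}$ | $n^{-3/(2d)}$ |
| Lipschitz density ratio (Corollary 4.2) | $n^{-1/d}$ | $n^{-2/(d+2)}$ | $n^{-2/d}$ |
| Bounded density ratio only | $n^{-1/d}$ | no gain in rate | $n^{-1/d-\epsilon}$ for all $\epsilon>0$ |

In the first two rows, unknown class weights cost a logarithmic factor. In the first row, the sample size needed for accuracy $\epsilon$ drops from $\epsilon^{-d}$ to $\epsilon^{-d/2}$.

## 2. Related Work

Bounds consisting of a source loss, a divergence and an ideal joint error go back to Ben-David et al. (2010). Wasserstein versions were given by Redko et al. (2017), Courty et al. (2017) and Shen et al. (2018). The closest work is that of Naram et al. (2025), who treat partial transport and learned features. More recently, Guo et al. (2026) derived regularized transport weights and handled noisy labels under covariate shift. The computable forms of these transport bounds all contain a transport cost between empirical measures, and hence the distance from each target point to the labeled sample. Faster rates are known if the form of the shift is assumed, for example label shift (Lipton et al., 2018) or a linear map (Flamary et al., 2019). Those guarantees do not apply when the assumption fails.

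Our tools come from property testing. Do Ba et al. (2011) combined dyadic partitions with collision tests. They showed that testing equality against Wasserstein alternatives takes about $\epsilon^{-2d/3}$ samples, or $\epsilon^{-d/2}$ if one distribution is known. Related tests and confidence sets are studied by Tang and Yang (2023), Deo and Randrianarisoa (2023) and Lee et al. (2026). Thus, our two exponents are known in testing. Our statistic is a weighted form of that of Chan et al. (2014), and the optimal dependence of discrete closeness tests on the confidence level is due to Diakonikolas et al. (2021).

These results do not yield a PDA bound. We need a numerical upper bound that is valid for all distributions and uniform over learned features and weights. We must also handle the fact that $L_f$ constrains the labels only on the sample. For this, we adapt the argument based on a matching of violating pairs from monotonicity testing (Fischer et al., 2002; Blais et al., 2021).

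Our lower bounds adapt three known constructions: the birthday argument of Ben-David and Urner (2012) for domain adaptation, the heavy and light points of Batu et al. (2000), and moment matching (Raskhodnikova et al., 2009; Niles-Weed and Rigollet, 2022).

## 3. Theoretical Results

Section 3.1 introduces the setting. Section 3.2 treats bounds that hold for every sample, and Section 3.3 contains the main theorem. In Section 3.4, we establish its rate and optimality. Standard tools are collected in Appendix A.

### 3.1 Problem Setup and Proposed Approach

Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\mathcal Y$. We draw $z_i=(x_i,y_i)\sim P$ for $i\le n_s$ and $\tilde z_j=(\tilde x_j,\tilde y_j)\sim Q$ for $j\le n_t$, all independently. The labels $\tilde y_j$ are hidden. We set $n=\min\{n_s,n_t\}\ge2$. All spaces are standard Borel and all maps are jointly measurable.

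The loss $\ell$ is a metric on $\mathcal Y$ with values in $[0,1]$. A hypothesis is $w=g\circ f$, with feature map $f:\mathcal X\to\mathbb R^d$. Let $\mathcal G$ be the set of classifiers satisfying $\ell(g(u),g(u'))\le\gamma\|u-u'\|$. We write
$$\phi(z)=\ell(w(x),y),\qquad L_Q(w)=\mathbb E_Q[\phi],\qquad L_{\tilde{\boldsymbol z}}(w)=\frac1{n_t}\sum_j\phi(\tilde z_j).$$

Let $c_{ij}=\gamma\|f(x_i)-f(\tilde x_j)\|$ and $\alpha,\beta\in(0,1]$. The partial Wasserstein distance $\mathbb{PW}_{\alpha,\beta}$ is the minimum of $\sum_{ij}\Pi_{ij}c_{ij}$ over nonnegative matrices of total mass $\alpha$, with row sums at most $1/(\beta n_s)$ and column sums at most $1/n_t$. Let $\Pi^\star$ be a minimizer, with row sums $p_i^\star$ and column sums $q_j^\star$. Naram et al. (2025, Thm. 3.2) proved that, for $g\in\mathcal G$,
$$L_{\tilde{\boldsymbol z}}(w)\le\sum_i\frac{p_i^\star}\alpha\phi(z_i)+\frac2\alpha\mathbb{PW}_{\alpha,\beta}+\frac12\sum_j\Big|\frac1{n_t}-\frac{q_j^\star}\alpha\Big|+2L_f.\tag{1}$$
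Here, $L_f=\inf_{g'\in\mathcal G}\max_{(x,y)}\ell(g'(f(x)),y)$, and the maximum runs over both labeled samples.

We replace $\Pi^\star$ by the following object.

**Definition 3.1.** Fix $\beta\in(0,1]$. A *transport rule* $\theta=(g,f,a,b,T)$ consists of a classifier $g\in\mathcal G$, a feature map $f:\mathcal X\to[0,1]^d$, source weights $a:\mathcal X\times\mathcal Y\to[0,1/\beta]$, target weights $b:\mathcal X\to[0,1]$, and destinations $T:\mathcal X\times\mathcal Y\to[0,1]^d$. Its *mismatch* is the signed measure
$$m(C)=\mathbb E_Q[b\,\mathbb 1\{f\in C\}]-\mathbb E_P[a\,\mathbb 1\{T\in C\}].$$

If $m=0$, the image of $aP$ under $(f,T)$ is a feasible plan of mass $\mathbb E_Q[b]$ for the population partial transport problem. The choice $T=f$, $b=1$ amounts to reweighting the source.

### 3.2 Bounds on the Empirical Target Loss

We first sharpen (1) for a fixed sample, using the joint cost of Courty et al. (2017).

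**Theorem 3.2 (Fixed-sample bound).** *Let $w=g\circ f$, with $g$ arbitrary. For every nonnegative matrix $\Pi$ with row sums $p_i$ and column sums $q_j\le1/n_t$,*
$$L_{\tilde{\boldsymbol z}}(w)\le\sum_{ij}\Pi_{ij}\big[\ell(w(\tilde x_j),y_i)+c_{ij}\big]+1-\sum_jq_j+\lambda_\Pi,\tag{2}$$
*where*
$$\lambda_\Pi=\inf_{g'\in\mathcal G}\Big\{\sum_ip_i\ell(g'(f(x_i)),y_i)+\sum_jq_j\ell(g'(f(\tilde x_j)),\tilde y_j)\Big\}.$$
*If $g\in\mathcal G$, then for all $\alpha,\beta$ there is a $\Pi$ for which the right-hand side of (2) is at most that of (1).*

This replaces the maximum in $L_f$ by a weighted average, to which discarded source points do not contribute. It does not improve the rate, and the next result shows why. Let
$$\bar r=\frac1{n_t}\sum_j\min\{1,\min_ic_{ij}\}.$$

**Proposition 3.3.**

1. *If $f$ is fixed and the source features have a density bounded by $M$, then $\mathbb E[\bar r]\ge c\,n_s^{-1/d}$, with $c=c(d,\gamma,M)>0$.*
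2. *For all $\alpha,\beta$, the second and third terms of (1) sum to at least $\bar r$.*
3. *Let $\mathcal Y=[0,1]$ with the absolute loss, let $w\equiv0$, and let all source labels be zero. If a number $B$ satisfies $L_{\tilde{\boldsymbol z}}(w)\le B+2L_f$ for all target labels, then $B\ge\bar r$.*

Both results are proved in Appendix B. A faster rate must therefore exploit the randomness of the samples.

### 3.3 PAC-Bayes Generalization Bounds

Our bound has three parts. The first is the empirical cost of the rule. With weights $p_i=a(z_i)/n_s$ and $q_j=b(\tilde x_j)/n_t$, let
$$\hat R(\theta)=\sum_ip_i\,\phi(z_i)+2\gamma\sum_ip_i\|T(z_i)-f(x_i)\|+1-\sum_jq_j.$$
Its terms correspond to the first three terms of (1).

The second part measures the mismatch. Toss $n$ independent fair coins, and set
$$(U_i,\sigma_i)=\begin{cases}(T(z_i),\,-\beta a(z_i))&\text{if coin $i$ shows heads},\\(f(\tilde x_i),\,\beta b(\tilde x_i))&\text{otherwise}.\end{cases}$$
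Let $\mathcal C_l$ be the partition of $[0,1]^d$ into $k_l=2^{ld}$ dyadic cubes, and let $N_C$ be the number of the $U_i$ in $C$. Define
$$S_l=\sum_{\substack{C\in\mathcal C_l\\N_C\ge2}}\frac1{N_C}\Big[\Big(\sum_{U_i\in C}\sigma_i\Big)^2-\sum_{U_i\in C}\sigma_i^2\Big],\qquad H_l=\#\{C\in\mathcal C_l:N_C\ge2\}.\tag{3}$$
Neither quantity uses target labels. Since the diagonal terms are subtracted, $S_l$ has mean zero when $m=0$.

The third part is non-computable. For label distributions $\nu,\nu'$, let $\mathbb W(\nu,\nu')$ be the supremum of $\int\psi\,\mathrm d(\nu-\nu')$ over functions $\psi$ that are $1$-Lipschitz with respect to $\ell$. Let $P_u^a$ and $Q_u^b$ be the conditional laws of the label given $f(x)=u$ under $aP$ and $bQ$. Define
$$\Lambda_\theta=\inf_\nu\Big\{\mathbb E_P\big[a\,\mathbb W(P^a_{f(X)},\nu_{f(X)})\big]+\mathbb E_Q\big[b\,\mathbb W(Q^b_{f(X)},\nu_{f(X)})\big]\Big\},\tag{4}$$
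where $\nu$ ranges over Markov kernels with $\mathbb W(\nu_u,\nu_{u'})\le\gamma\|u-u'\|$. We call such kernels $\gamma$-Lipschitz.

**Theorem 3.4 (Debiased bound).** *Fix a prior $\rho_0$ on transport rules, an integer $J\ge0$ and $\delta\in(0,1)$. For all $P$ and $Q$, with probability at least $1-\delta$ over the samples and coins, every posterior $\rho$ satisfies*
$$\mathbb E_\rho\big[\max\{L_Q(w),L_{\tilde{\boldsymbol z}}(w)\}\big]\le\mathbb E_\rho\big[\hat R(\theta)\big]+D_J(\rho)+\mathbb E_\rho\big[\min\{2L_f,\Lambda_\theta\}\big].\tag{5}$$
*Here, with $\kappa=\max\{1,\gamma\sqrt d\}$ and $t_l=2\big[D_{\rm KL}(\rho\|\rho_0)+\log(10/\delta)+J-l\big]$,*
$$D_J(\rho)=\kappa\Big(6\cdot2^{-J}+\sum_{l=0}^J2^{-l}\Delta_l\Big),$$
$$\Delta_l=\frac{\sqrt{n+k_l}}{\beta n}\Big(8\sqrt{(\mathbb E_\rho S_l)_++2\sqrt{t_l\,\mathbb E_\rho H_l}}+70\sqrt{t_l}\Big).$$

The proof is given in Appendix C. The only assumption added to those of (1) is that the features lie in a cube. Since (2) holds for every sample, the empirical target loss obeys the smaller of (2) and (5) at no cost in confidence. This combined bound is never worse than (1).

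The term $L_f$ in (5) is the same sample quantity as in (1). Passing from the sample to the population through nearest neighbors would reintroduce an error of order $n^{-1/d}$. Lemma C.3 avoids this by showing that substantial violations of the Lipschitz condition are witnessed by some pair of sample points.

The term $\Lambda_\theta$ handles noise. Suppose that two labels at distance one both have positive conditional probability on a set of features of positive mass. Large samples then contain nearby points with these two labels, so $\liminf 2L_f\ge1$ and (1) becomes vacuous. In contrast, $\Lambda_\theta=0$ whenever the two weighted domains share a $\gamma$-Lipschitz conditional label law.

### 3.4 Rates and Lower Bounds

We write $D_J(\theta)$ when $\rho$ is the point mass at $\theta$. Let $s$ be the law of $U_1$, and define
$$\varepsilon_l^2=\sum_{C\in\mathcal C_l}\frac{m(C)^2}{s(C)},$$
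with $0/0=0$. The symbol $\lesssim$ hides constants depending only on $d$, $\gamma$, $\beta$ and $M$.

**Theorem 3.5 (Rates).** *Let $d\ge5$, and let $\theta$ be a fixed rule with $t=2\log\frac{10}{\delta\rho_0(\{\theta\})}\le n$.*

1. *If $s$ has a density bounded by $M$ and $J=\lfloor\frac1d\log_2(n^2/t)\rfloor$, then*
$$\mathbb E[D_J(\theta)]\lesssim\Big(\frac t{n^2}\Big)^{1/d}+\sqrt{\frac tn}+\sum_{l=0}^J2^{-l}\varepsilon_l.$$
2. *If $s$ is arbitrary, $J=\lfloor\frac1{2d}\log_2(n^3/t)\rfloor$, and $\varepsilon_l\le M/\sqrt n$ for all $l\le J$, then*
$$\mathbb E[D_J(\theta)]\lesssim\Big(\frac t{n^3}\Big)^{1/(2d)}+\sqrt{\frac tn}.$$

The proof is given in Appendix D. A term of order $\sqrt{t/n}$ also appears in the PAC-Bayes bounds of Naram et al. One need not know which case applies, since both values of $J$ can be used with $\delta/2$ in place of $\delta$.

For the lower bounds, take $\mathcal X=[0,1]^d$, $f$ the identity, $\mathcal Y=[0,1]$ with the absolute loss, $\gamma=1$, $w\equiv0$ and $n_s=n_t=n$. Call a possibly randomized function $B$ of the observed data *$\delta$-valid* if $\mathbb P(L_Q(w)\le B)\ge1-\delta$ whenever one $1$-Lipschitz function labels both domains. Such problems have $L_f=0$, so the computable part of (5) is $\delta$-valid.

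**Theorem 3.6 (Lower bounds).** *Let $t=\log(1/\delta)\in[8,n]$ and let $B$ be $\delta$-valid. In each case below, all labels are zero, so that $L_Q(w)=0$, yet the inequality holds with probability at least $1/2$.*

1. *For $P=Q$ with uniform inputs, $B\ge c_d(t/n^2)^{1/d}$.*
2. *For some $P=Q$, $B\ge c_d(t/n^3)^{1/(2d)}$.*
3. *For each integer $L\ge1$, uniform target inputs, and some source density with values in $[1/2,3/2]$, $B\ge c_{d,L}\,n^{-(1+1/L)/d}$.*

*The constants are positive and depend only on their subscripts.*

The proof is given in Appendix E. Parts 1 and 2 match the first terms in Theorem 3.5, including their dependence on the confidence level. Part 3 shows that a bounded density ratio alone permits no polynomial gain over $n^{-1/d}$. Some structure in the weights is therefore necessary.

## 4. Algorithms for PDA

Given a finite set $\Theta$ of rules with the uniform prior, we propose to compute
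$$\hat B=\min_{\theta\in\Theta}\{\hat R(\theta)+D_J(\theta)\}.$$
Theorem 3.4 applies to the minimizer for all $P$ and $Q$.

Consider first $K$ classes and a finite set $\mathcal W_0$ of hypotheses, each with $g\in\mathcal G$ and features in the cube. Let $\Theta$ contain the rules with $w\in\mathcal W_0$, $T=f$, $b=1$, and class weights $a(y)\in\{0,\frac1{\beta n},\frac2{\beta n},\dots,\frac1\beta\}$. Then
$$t=2\big[\log|\mathcal W_0|+K\log(n+1)+\log(10/\delta)\big].$$
The next result concerns generalized label shift (Tachet des Combes et al., 2020). Outlier classes are those with $\omega(y)=0$.

**Corollary 4.1 (Label shift).** *Let $d\ge5$ and $t\le n$. Suppose that, for some $w=g\circ f\in\mathcal W_0$, the target law of $(f(X),Y)$ has density $\omega(y)\le1/\beta$ with respect to its source law. With $J$ as in Theorem 3.5(2),*
$$\mathbb E[\hat B]-L_Q(w)\lesssim(t/n^3)^{1/(2d)}+\sqrt{t/n}.$$
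*If the source features also have a density bounded by $M$, then with $J$ as in Theorem 3.5(1),*
$$\mathbb E[\hat B]-L_Q(w)\lesssim(t/n^2)^{1/d}+\sqrt{t/n}.$$

The gain extends to nonparametric weights. Fix $w=g\circ f$ as above, and reserve $n$ further points from each domain. Let $l_0=\lfloor\log_2(n)/(d+2)\rfloor$, and let $N'_C$ and $\tilde N'_C$ count the reserved source and target features in $C\in\mathcal C_{l_0}$. Let $\theta$ have $T=f$, $b=1$, and source weight
$$a_C=\min\Big\{\frac1\beta,\frac{(n+1)\tilde N'_C}{n(N'_C+1)}\Big\}\quad\text{on }\{f\in C\}.$$
Conditionally on the reserved points, Theorem 3.4 applies with the point mass at $\theta$ as prior.

**Corollary 4.2 (Covariate shift).** *Let $d\ge5$. Suppose that the source features have a density with values in $[1/M,M]$ on the cube, and that the target-to-source feature density ratio $\omega$ is $M$-Lipschitz and at most $1/(2\beta)$. Suppose also that the domains share a $\gamma$-Lipschitz conditional law of the label given the feature. Then $\Lambda_\theta=0$. Moreover, with $t=2\log(10/\delta)\le n$ and $J$ as in Theorem 3.5(1),*
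$$\mathbb E[\hat R(\theta)+D_J(\theta)]-L_Q(w)\lesssim n^{-2/(d+2)}+(t/n^2)^{1/d}+\sqrt{t/n}.$$

Both corollaries are proved in Appendix F.

## 5. Conclusion

We have shown that the order $n^{-1/d}$ in partial transport bounds is unavoidable for inequalities that hold on every sample. Allowing a small failure probability reduces it to $n^{-2/d}$ or $n^{-3/(2d)}$ for aligned domains, without enlarging the non-computable term. Both rates are optimal.

The improvement concerns rates. Our constants are large, we report no experiments, and we do not give an efficient method for minimizing over $\Theta$. The rates depend on the smaller sample size and on the ambient feature dimension. Optimal rates for very unequal samples, adaptation to intrinsic dimension, and the exact rate for Lipschitz density ratios remain open.

## A. Preliminaries

Each of the first three conclusions below holds with probability at least $1-e^{-t}$. Facts A.1, A.2 and A.5 can be found in Boucheron et al. (2013).

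**Fact A.1 (Hoeffding).** If the $X_i$ are independent, centered, and lie in intervals of lengths $c_i$, then $\sum_iX_i\le(\frac t2\sum_ic_i^2)^{1/2}$.

**Fact A.2 (Bernstein).** If the $X_i$ are independent, centered, at most $c$, and have total variance at most $v$, then $\sum_iX_i\le\sqrt{2vt}+ct/3$.

**Fact A.3 (Boucheron et al., 2009, Thm. 1).** Let $A\ge0$ be a bounded function of independent variables, and let $A^{(i)}$ not depend on the $i$th variable. If $0\le A-A^{(i)}\le1$ and $\sum_i(A-A^{(i)})\le2A$, then $\mathbb EA\le A+2\sqrt{t\,\mathbb EA}$.

**Fact A.4 (Joag-Dev and Proschan, 1983).** Multinomial counts are negatively associated: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. This property is preserved by negating all coordinates and by joining independent families. It implies $\mathbb E\prod_u\psi_u\le\prod_u\mathbb E\psi_u$ for nonnegative nonincreasing functions $\psi_u$ of disjoint sets of coordinates.

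**Fact A.5 (Donsker–Varadhan).** $\mathbb E_\rho[F]\le D_{\rm KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}[e^F]$.

## B. Proofs of Theorem 3.2 and Proposition 3.3

For $g'\in\mathcal G$, the triangle inequality gives
$$\phi(\tilde z_j)\le\ell(w(\tilde x_j),y_i)+\ell(y_i,g'(f(x_i)))+c_{ij}+\ell(g'(f(\tilde x_j)),\tilde y_j).\tag{6}$$
Multiply by $\Pi_{ij}$ and sum. Since $L_{\tilde{\boldsymbol z}}(w)\le\sum_jq_j\phi(\tilde z_j)+1-\sum_jq_j$, we obtain (2).

For the comparison, set $\Pi_{ij}=\Pi^\star_{ij}\min\{1/\alpha,1/(n_tq_j^\star)\}$, leaving zero columns unchanged. Then $\Pi\le\Pi^\star/\alpha$ and $q_j=\min\{q_j^\star/\alpha,1/n_t\}$. Hence $1-\sum_jq_j$ equals the third term of (1), and $\lambda_\Pi\le2L_f$. Finally, for $g\in\mathcal G$,
$$\ell(w(\tilde x_j),y_i)\le\phi(z_i)+c_{ij}.\tag{7}$$
This proves Theorem 3.2.

We turn to Proposition 3.3. A given point is within distance $r$ of some source feature with probability at most $n_sM(2r)^d$. Choosing $r$ so that this equals $1/2$ proves part 1.

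For part 2, note that $\mathbb{PW}_{\alpha,\beta}/\alpha\ge\sum_j(q_j^\star/\alpha)\min\{1,\min_ic_{ij}\}$. Replacing the weights $q_j^\star/\alpha$ by $1/n_t$ changes this average by at most their total variation distance, which is the third term of (1).

For part 3, label the target by $g'(u)=\min\{1,\gamma\min_i\|u-f(x_i)\|\}$. Then $L_f=0$ and $L_{\tilde{\boldsymbol z}}(w)=\bar r$. ∎

## C. Proof of Theorem 3.4

Fix a rule $\theta$. Let $R(\theta)=\mathbb E[\hat R(\theta)]$ and $\|m\|_l=\sum_{C\in\mathcal C_l}|m(C)|$. Define
$$V(z,\tilde z)=\phi(\tilde z)-\phi(z)-2\gamma\|f(x)-f(\tilde x)\|,\qquad\hat V=\max_{i,j}V(z_i,\tilde z_j).$$
By (6) and (7), $\hat V\le2L_f$, as observed by Naram et al. (2025, Lemma A.4). We write $|\pi|$ for the total mass of a measure $\pi$.

### C.1 A Population Coupling

**Lemma C.1.** *There is a measure $\pi$ on pairs $(z,\tilde z)$, independent of the samples, with marginals at most $aP$ and $bQ$, such that*
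$$L_Q(w)\le R(\theta)+2\kappa2^{-J}+\kappa\sum_{l=0}^J2^{-l}\|m\|_l+\min\Big\{\int V\,\mathrm d\pi,\ \Lambda_\theta\Big\}.$$

*Proof.* We use the standard dyadic matching, processing the levels $l=J,\dots,0$ in this order. For $C\in\mathcal C_l$, let $\mu$ and $\tilde\mu$ be the unmatched parts of $aP$ on $\{T\in C\}$ and of $bQ$ on $\{f\in C\}$. If both are nonzero, add $\mu\otimes\tilde\mu/\max\{|\mu|,|\tilde\mu|\}$ to $\pi$.

After level $l$, the matched mass is
$$\sum_{C\in\mathcal C_l}\min\{(aP)(T\in C),(bQ)(f\in C)\}=\tfrac12(\mathbb E_Pa+\mathbb E_Qb-\|m\|_l).$$
Consequently, $\mathbb E_Qb-\|m\|_0\le|\pi|\le1$. Moreover, the set $E_l$ of pairs for which $T(z)$ and $f(\tilde x)$ lie in different cells of $\mathcal C_l$ satisfies $\pi(E_l)\le\|m\|_l/2$.

Considering the first level at which the two points are separated gives
$$\|T(z)-f(\tilde x)\|\le\sqrt d\Big(2^{-J}+\sum_{l=1}^J2^{-l}\mathbb 1_{E_l}\Big).$$
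Thus, $I=2\gamma\int\|f(x)-f(\tilde x)\|\,\mathrm d\pi$ satisfies
$$I\le2\gamma\,\mathbb E_P[a\|T-f\|]+2\kappa2^{-J}+\kappa\sum_{l=1}^J2^{-l}\|m\|_l.\tag{8}$$
Since $0\le\phi\le1$,
$$L_Q(w)\le1-|\pi|+\int\phi(\tilde z)\,\mathrm d\pi\le1-|\pi|+\mathbb E_P[a\phi]+I+\int V\,\mathrm d\pi.\tag{9}$$

Next, take a kernel $\nu$ in (4), and denote the two expectations there by $e_P$ and $e_Q$. The function $h(u)=\int\ell(g(u),y)\,\nu_u(\mathrm dy)$ takes values in $[0,1]$ and is $2\gamma$-Lipschitz. Conditioning on the feature gives $\mathbb E_Q[b\phi]\le\mathbb E_Q[b\,h(f)]+e_Q$ and $\mathbb E_P[a\,h(f)]\le\mathbb E_P[a\phi]+e_P$. Therefore,
$$\begin{aligned}L_Q(w)&\le1-\mathbb E_Qb+\mathbb E_Q[b\,h(f)]+e_Q\\&\le1-|\pi|+\int h(f(\tilde x))\,\mathrm d\pi+e_Q\\&\le1-|\pi|+\mathbb E_P[a\phi]+I+e_P+e_Q.\end{aligned}$$
Taking the infimum over $\nu$ shows that the final bound in (9) also holds with $\Lambda_\theta$ in place of $\int V\,\mathrm d\pi$. The claim follows from (8) and the lower bound on $|\pi|$. ∎

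### C.2 Bounding the Mismatch

**Lemma C.2.** *For every $l$ and $t>0$, with probability at least $1-3e^{-t}$,*
$$\|m\|_l^2\le\frac{64(n+k_l)}{\beta^2n^2}\Big(S_l+2\sqrt{H_lt}+\frac{19}3t\Big).$$

*Proof.* We drop the index $l$ from $S_l$, $H_l$ and $k_l$. The pairs $(U_i,\sigma_i)$ are i.i.d., with $|\sigma_i|\le1$. Let $s_C=s(C)$ and $\eta_C=\mathbb E[\sigma_1\mid U_1\in C]$, so that $s_C\eta_C=\beta m(C)/2$. Define
$$A=\sum_C(N_C-1)_+\,\eta_C^2.$$

*Step 1: comparing $S$ and $A$.* Condition on the cells containing the $U_i$. The variables $\xi_i=\sigma_i-\eta_C$, where $U_i\in C$, are then independent and centered. Each lies in an interval of length $2$, so $|\xi_i|\le2$ and its variance is at most $1$. Expanding (3) gives $S=A+G+\sum_CG'_C$, where only cells with $N_C\ge2$ contribute and
$$G=\sum_C2\eta_C\frac{N_C-1}{N_C}\sum_{U_i\in C}\xi_i,\qquad G'_C=\frac1{N_C}\Big[\Big(\sum_{U_i\in C}\xi_i\Big)^2-\sum_{U_i\in C}\xi_i^2\Big].$$

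The squared coefficients of the $\xi_i$ in $G$ sum to at most $4A$. By Fact A.1, $-G\le\sqrt{8At}\le A/2+4t$, except with probability $e^{-t}$.

The $G'_C$ are independent, centered and at least $-4$. Each has variance at most $2N_C(N_C-1)/N_C^2\le2$. By Fact A.2, $-\sum_CG'_C\le2\sqrt{Ht}+4t/3$, except with probability $e^{-t}$. Outside these two events,
$$A\le2S+4\sqrt{Ht}+32t/3.\tag{10}$$
For later use, the same variance estimates give
$$\mathbb E[S_+]\le\mathbb EA+2\sqrt{\mathbb EA}+\sqrt{2\,\mathbb EH}.\tag{11}$$

*Step 2: comparing $A$ and its mean.* Deleting a point from $C$ lowers $A$ by $\eta_C^2\mathbb 1\{N_C\ge2\}\in[0,1]$. These decrements sum to at most $2A$, because $N_C\le2(N_C-1)$ when $N_C\ge2$. Fact A.3 and the inequality $2\sqrt{t\,\mathbb EA}\le\mathbb EA/2+2t$ show that, except with probability $e^{-t}$,
$$\mathbb EA\le2A+4t.\tag{12}$$

*Step 3: bounding the mean from below.* The number $(N_C-1)_+$ counts the points that enter $C$ when it is already occupied. Since $(1-s_C)^i\le1/(1+is_C)$,
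$$\mathbb E(N_C-1)_+=s_C\sum_{i=0}^{n-1}\big(1-(1-s_C)^i\big)\ge\frac{n^2s_C^2}{4(1+ns_C)}.\tag{13}$$
By the Cauchy–Schwarz inequality,
$$\mathbb EA\ge\frac{\beta^2n^2}{16}\sum_C\frac{m(C)^2}{1+ns_C}\ge\frac{\beta^2n^2\|m\|_l^2}{16(n+k)}.$$
Combining this with (10) and (12) proves the lemma. ∎

### C.3 From Sample Labels to Population Labels

For the measure $\pi$ of Lemma C.1, let $\Psi_l=\pi(V>\hat V+4\kappa2^{-l})$.

**Lemma C.3.** *For every $l$ and $t>0$, with probability at least $1-e^{-t}$,*
$$4\Psi_l\le\frac{49}{\beta n}\sqrt{(n+k_l)t}.$$

*Proof.* Write $k=k_l$. We may assume $t\le n$, since $\Psi_l\le1$. Set
$$\chi=\sqrt{2t/k}+2t/k,\qquad\epsilon=\frac{5k\chi}{\beta n}\le\frac{5\sqrt6}{\beta n}\sqrt{(n+k)t}.$$
As $20\sqrt6<49$, it suffices to show that $\mathbb P(\Psi_l>\epsilon)\le e^{-t}$. This is immediate if $|\pi|\le\epsilon$. Otherwise, choose $v$ with $\pi(V>v)\le\epsilon\le\pi(V\ge v)$. It is then enough to prove that
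$$\mathbb P(\hat V<v-4\kappa2^{-l})\le e^{-t}.\tag{14}$$

*Step 1: forming blocks.* Let $\pi'$ be the restriction of $\pi$ to $\{V\ge v\}$, scaled down to mass $\epsilon$. To break ties, append an independent uniform coordinate to every source and target point, both under $\pi'$ and in the samples.

Order source points first by the cell of $\mathcal C_l$ containing $f(x)$, then by increasing $\phi$, and then by the extra coordinate. Order target points in the same way, but by decreasing $\phi$. The marginals of $\pi'$ have no atoms in these orders. We can thus cut the two spaces into consecutive blocks $I_1,\dots,I_{5k}$ and $\tilde I_1,\dots,\tilde I_{5k}$, each of marginal mass $\epsilon/(5k)$. Since the marginals are at most $P/\beta$ and $Q$, every block has sampling probability at least $\chi/n$.

*Step 2: matching blocks.* The matrix with entries $(5k/\epsilon)\,\pi'(I_u\times\tilde I_{u'})$ is doubly stochastic. By Birkhoff's theorem, its positive entries contain a perfect matching.

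Call a source index $u$ *good* if $u\ge2$ and $I_{u-1}\cup I_u$ lies in a single cell. Define good target indices likewise. Each of the $k-1$ boundaries between consecutive cells spoils at most two indices, so fewer than $2k$ indices on each side are not good. Hence, at least $k$ matched pairs $(u,u')$ have both indices good.

For such a pair, some point of $I_u\times\tilde I_{u'}$ has $V\ge v$. Replace it by any point of $I_{u-1}\times\tilde I_{u'-1}$. The source loss does not increase, the target loss does not decrease, and each feature moves by at most $\sqrt d\,2^{-l}$. Therefore,
$$V\ge v-4\kappa2^{-l}\quad\text{on all of }I_{u-1}\times\tilde I_{u'-1}.$$

*Step 3: hitting a pair.* We have found $k$ pairs of blocks, with no block used twice. On the event in (14), no pair has both of its blocks hit by the samples. Each block is hit with probability at least $1-e^{-\chi}$. By Fact A.4, the event has probability at most
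$$\big[1-(1-e^{-\chi})^2\big]^k\le\big[e^{-\chi}(1+\chi)\big]^k\le\exp\Big(-\frac{k\chi^2}{2(1+\chi)}\Big)\le e^{-t}.$$
Here, we used in turn that $2-e^{-\chi}\le1+\chi$, that $\chi-\log(1+\chi)\ge\chi^2/(2(1+\chi))$, and that $\chi^2\ge(2t/k)(1+\chi)$. ∎

Since $V\le1$, $|\pi|\le1$ and $\hat V\le2L_f$, splitting the integral below at the points $4\kappa2^{-l}$ gives
$$\int V\,\mathrm d\pi\le2L_f+\int_0^1\pi(V>2L_f+u)\,\mathrm du\le2L_f+4\kappa2^{-J}+4\kappa\sum_{l=1}^J2^{-l}\Psi_l.$$
Together with Lemma C.1, this yields
$$L_Q(w)\le R(\theta)+\min\{2L_f,\Lambda_\theta\}+6\kappa2^{-J}+\kappa\sum_{l=0}^J2^{-l}\|m\|_l+4\kappa\sum_{l=1}^J2^{-l}\Psi_l.\tag{15}$$

### C.4 Uniformity over Posteriors

The function $a(\phi+2\gamma\|T-f\|)$ takes values in $[0,3\kappa/\beta]$. The functions $1-b$ and $1-b-\phi$ have ranges of length at most $2$. Applying Fact A.1 twice, we find that with probability at least $1-2e^{-t}$,
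$$R(\theta)+\big(L_{\tilde{\boldsymbol z}}(w)-L_Q(w)\big)_+\le\hat R(\theta)+\frac{3\kappa}\beta\sqrt{\frac tn}.\tag{16}$$

For $l\ge1$, let $\tau_l(\theta)$ be the least $t\ge0$ for which the inequalities of Lemmas C.2 and C.3 hold at level $l$. Let $\tau_0(\theta)$ be the least $t\ge0$ for which (16) and the inequality of Lemma C.2 at level $0$ hold. These minima exist because the right-hand sides are continuous, increasing and unbounded in $t$.

For each $\theta$, we have $\mathbb P(\tau_l>t)\le5e^{-t}$. Hence,
$$\mathbb E[e^{\tau_l/2}]\le1+\frac52\int_0^\infty e^{-t/2}\,\mathrm dt=6.$$
Since $6/(1-e^{-1})<10$, Fubini's theorem and Markov's inequality show that, with probability at least $1-\delta$,
$$\sum_{l=0}^Je^{-(J-l)}\,\mathbb E_{\rho_0}[e^{\tau_l/2}]\le10/\delta.$$
On this event, Fact A.5 gives $\mathbb E_\rho[\tau_l]\le t_l$ for all $\rho$ and $l$.

Evaluate Lemmas C.2 and C.3 at $t=\tau_l(\theta)$ and average over $\rho$. By the Jensen and Cauchy–Schwarz inequalities, and because $8\sqrt{19/3}<21$,
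$$\mathbb E_\rho\|m\|_l\le\frac{\sqrt{n+k_l}}{\beta n}\Big(8\sqrt{(\mathbb E_\rho S_l)_++2\sqrt{t_l\,\mathbb E_\rho H_l}}+21\sqrt{t_l}\Big).$$
For $l\ge1$, we also have $4\,\mathbb E_\rho\Psi_l\le49\sqrt{(n+k_l)t_l}/(\beta n)$. The two bounds add up to $\Delta_l$. For $l=0$, the unused term with coefficient $49$ covers the averaged deviation in (16). Adding (15) and (16) and averaging over $\rho$ proves (5). ∎

## D. Proof of Theorem 3.5

Let $A_l$ be the variable $A$ of Lemma C.2 at level $l$. The equality in (13) gives $\mathbb E(N_C-1)_+\le ns_C\min\{1,ns_C\}$. Therefore,
$$\mathbb EA_l\le n\varepsilon_l^2\min\{1,n\max_Cs_C\},\qquad\mathbb EH_l\le\min\Big\{k_l,\ n,\ n^2\sum_Cs_C^2\Big\}.$$
By (11), Jensen's inequality and $t_l\ge1$,
$$\mathbb E\Delta_l\lesssim\frac{\sqrt{n+k_l}}n\Big(\sqrt{\mathbb EA_l}+(t_l\,\mathbb EH_l)^{1/4}+\sqrt{t_l}\Big).\tag{17}$$

Since $t\le n$, both choices of $J$ satisfy $k_J\le n^2/t$. Also, $t_l=t+2(J-l)\le t(1+J-l)$. Hence,
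$$k_lt_l/n^2\le(1+J-l)2^{-(J-l)d}\le1.$$
As $d\ge5$ and $J\lesssim\log n$, it follows that
$$\sum_{l=0}^J2^{-l}\Big(\frac{k_lt_l}{n^2}\Big)^{1/4}\lesssim2^{-J},\qquad\sum_{l=0}^J2^{-l}\sqrt{\frac{t_l}n}\lesssim\sqrt{\frac tn}+n^{-2/d}.\tag{18}$$

In part 1, $s_C\le M/k_l$. Considering $k_l\le n$ and $k_l>n$ separately gives $(n+k_l)\mathbb EA_l\lesssim n^2\varepsilon_l^2$ and $(n+k_l)^2\mathbb EH_l\lesssim n^2k_l$. Thus, (17) becomes
$$\mathbb E\Delta_l\lesssim\varepsilon_l+(k_lt_l/n^2)^{1/4}+\sqrt{t_l/n}.$$
The claim follows from (18) and $2^{-J}\le2(t/n^2)^{1/d}$.

In part 2, $\mathbb EA_l\le M^2$ and $(n+k_l)^2\mathbb EH_l\lesssim n^2k_l+nk_l^2$. Thus,
$$\mathbb E\Delta_l\lesssim(k_lt_l/n^2)^{1/4}+(k_l^2t_l/n^3)^{1/4}+\sqrt{t_l/n}.$$
Since $k_l^2t_l/n^3\le(1+J-l)2^{-2(J-l)d}$, the middle term also contributes $O(2^{-J})$ to $D_J$. The claim follows from (18) and $2^{-J}\le2(t/n^3)^{1/(2d)}$. ∎

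## E. Proof of Theorem 3.6

In each part, $\mathbb P_0$ is the law of the observations averaged over problems with zero labels. The law $\mathbb P_1$ is an average over alternatives in which only the target labels can be nonzero. The number $k$ is the smallest $d$th power of an integer that meets the stated requirement.

For parts 1 and 3, partition the cube into $k$ equal cubes and cut each into two congruent boxes. For $\zeta\in[0,1]^k$, let the source density be $2\zeta_C$ on the first half of $C$ and $2(1-\zeta_C)$ on the second. The target inputs are uniform.

Call an open half with source density zero a *hole*. Label each input by its distance to the complement in $\mathbb R^d$ of the union of the holes. This function is $1$-Lipschitz and vanishes almost surely on the source. By scaling, there is a constant $c=c(d)>0$ such that
$$L_Q(w)\ge c\,\epsilon k^{-1/d}\quad\text{whenever there are at least $\epsilon k$ holes}.\tag{19}$$

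**Part 1.** Take $k\ge8n^2/t$. Under $\mathbb P_0$, all $\zeta_C$ equal $1/2$. Under $\mathbb P_1$, they independently take the values $0,1/2,1$ with probabilities $1/4,1/2,1/4$. There are fewer than $k/4$ holes with probability at most $e^{-k/8}\le\delta$. By validity and (19), the event $E=\{B<ck^{-1/d}/4\}$ satisfies $\mathbb P_1(E)\le2\delta$.

The likelihood ratio $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ is a product over cubes. A factor equals $1$ if its cube contains at most one source point, and is at least $1/2$ otherwise. The number $H$ of cubes of the latter kind has mean at most $n^2/(2k)\le t/16$. Hence,
$$\mathbb P_0(E)\le\mathbb P_0(H>t/4)+2^{t/4}\,\mathbb P_1(E)\le\tfrac14+2e^{-3t/4}\le\tfrac12.$$

**Part 2.** Let $N=16n$, take $k^2\ge32e^4N^3/t$, and set $u=N/k\le1/2$. At the center of each of the $k$ cubes, independently draw a pair of source and target intensities:

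- Under both laws, the pair is $(1,1)$ with probability $u$. We call such a site *heavy*.
- Otherwise, it is $(u,u)$ under $\mathbb P_0$. Under $\mathbb P_1$, it is $(0,u)$ or $(2u,u)$ with equal probability.

Then draw independent Poisson counts with these intensities. Let $p_0(i,j)$ and $p_1(i,j)$ be the laws of the two counts at one site. We have $p_1(i,j)\ge ue^{-2}/(i!j!)$ and
$$|p_0(i,j)-p_1(i,j)|\le\frac{\big|e^{-u}u^i-\frac12\mathbb 1\{i=0\}-\frac12e^{-2u}(2u)^i\big|}{i!j!}\le\frac{2u^2}{i!j!}.$$
Indeed, the numerator equals $(1-e^{-u})^2/2$ for $i=0$ and $u(e^{-u}-e^{-2u})$ for $i=1$. For $i\ge2$, it is the distance between two numbers in $[0,2u^2]$. Bounding the divergence at each site by the $\chi^2$-divergence gives
$$D_{\rm KL}(\mathbb P_0\|\mathbb P_1)\le4e^4ku^3\le t/8.$$

List the points of each domain in random order. If both lists have at least $n$ points, apply $B$ to the first $n$ of each, with zero source labels. Given the intensities and the list lengths, these are i.i.d. samples from the normalized intensities. Let $E$ be the event that both lists are long enough and $B<k^{-1/d}/24$.

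Under $\mathbb P_1$, at least $k/8$ sites have source intensity zero and at most $2N$ sites are heavy, except with probability $e^{-k/32}+e^{-N/3}\le2\delta$. This follows from the Hoeffding and Chernoff bounds. In that case, the sites missing from the source have target probability at least $(N/8)/(3N)=1/24$. Label each input by its distance to the source support, truncated at $k^{-1/d}$. Then $L_Q(w)\ge k^{-1/d}/24$, so validity gives $\mathbb P_1(E)\le3\delta$.

By the data-processing inequality and $t\ge8$,
$$\mathbb P_0(E)\le\frac{t/8+\log2}{t-\log3}\le\frac14.$$
Under $\mathbb P_0$, each list length is conditionally Poisson with mean at least $16n$. By Chebyshev's inequality, some list is too short with probability at most $1/4$. Hence, for some realization of the null intensities, i.i.d. samples give $B<k^{-1/d}/24$ with probability at most $1/2$. Every such realization has $P=Q$.

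**Part 3.** We return to the construction in (19). Let $\nu_0$ be uniform on $[1/4,3/4]$. By Riesz representation in the space of polynomials of degree at most $L$, there is a polynomial $\psi$ with $\int p\psi\,\mathrm d\nu_0=p(0)$ for every such polynomial $p$. Set $\epsilon=1/\max_{[1/4,3/4]}\psi\in(0,1]$. The measure $\nu_1$ consisting of $(1-\epsilon\psi)\nu_0$ and an atom of mass $\epsilon$ at $0$ is a probability measure. Its first $L$ moments equal those of $\nu_0$.

Under $\mathbb P_i$, draw the $\zeta_C$ independently from $\nu_i$. The two densities of the observations agree whenever no cube contains more than $L$ source points. Take $k\ge8\epsilon^{-2}n^{1+1/L}$. Then some cube contains more than $L$ points with probability at most $n^{L+1}/k^L\le1/8$. Under $\mathbb P_1$, there are fewer than $\epsilon k/2$ holes with probability at most $e^{-\epsilon^2k/2}\le1/8$. By (19),
$$\mathbb P_0(B<c\,\epsilon k^{-1/d}/2)\le\delta+\tfrac14\le\tfrac12.$$
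The same bound therefore holds for some fixed $\zeta\in[1/4,3/4]^k$. ∎

## F. Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Let $\theta\in\Theta$ use the hypothesis $w$ and the weights obtained by rounding $\omega$ down to the grid. Then $\mathbb E[\hat R(\theta)]=\mathbb E_P[a\phi]\le L_Q(w)$. Moreover,
$$|m(C)|\le\frac{P(f\in C)}{\beta n}\le\frac{2s(C)}{\beta n},$$
so $\varepsilon_l\le2/(\beta n)$. If the source feature density is at most $M$, that of $s$ is at most $M/\beta$. Both claims follow from $\hat B\le\hat R(\theta)+D_J(\theta)$ and Theorem 3.5. ∎

**Corollary 4.2.** The weights depend only on the feature, so they preserve the conditional label law. Taking this law as $\nu$ in (4) gives $\Lambda_\theta=0$.

Let $r=2^{-l_0}\le2n^{-1/(d+2)}$. For any cell $C$, write $P_C=P(f\in C)$ and $\omega_C=Q(f\in C)/P_C$. For $C\in\mathcal C_{l_0}$, we have $P_C\asymp r^d$ and $nP_C\gtrsim r^{-2}$.

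For a binomial variable $N$ with parameters $n$ and $p$,
$$\mathbb E\frac{n+1}{N+1}=\frac{1-(1-p)^{n+1}}p,\qquad\mathbb E\Big(\frac{n+1}{N+1}\Big)^2\le\frac1{p^2}\Big(1+\frac3{np}\Big).$$
The second bound follows from $\mathbb E\prod_{i=1}^j(N+i)^{-1}\le((n+1)p)^{-j}$ and
$$\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}.$$
By independence of the two reserved samples, the untruncated estimate $\hat\omega_C=(n+1)\tilde N'_C/(n(N'_C+1))$ of $\omega_C$ thus has bias $O(r^2)$ and mean squared error $O(r^2)$.

Since $\omega_C\le1/(2\beta)$, truncation does not increase the squared error, and $0\le\hat\omega_C-a_C\le\beta(\hat\omega_C-\omega_C)^2/2$. Hence, $a_C$ satisfies the same two bounds. It is nondecreasing in $(\tilde N'_C,-N'_C)$, so distinct weights have nonpositive covariance by Fact A.4.

For $l\le l_0$ and $C'\in\mathcal C_l$, we have $m(C')=\sum_{C\subseteq C'}P_C(\omega_C-a_C)$, where the sum is over cells of $\mathcal C_{l_0}$. Therefore,
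$$\mathbb E[m(C')^2]\lesssim r^4P_{C'}^2+r^{d+2}P_{C'}.$$
As $s(C')\ge P_{C'}/2$, this gives $\mathbb E[\varepsilon_l^2]\lesssim r^4+r^{d+2}2^{ld}$.

For $l>l_0$ and $C'\subset C\in\mathcal C_{l_0}$, the Lipschitz property of $\omega$ gives $|m(C')|\le P_{C'}(|\omega_C-a_C|+O(r))$. Hence, $\mathbb E[\varepsilon_l^2]\lesssim r^2$. Summing the geometric series yields $\sum_l2^{-l}\mathbb E[\varepsilon_l]\lesssim r^2$. Theorem 3.5(1), applied conditionally on the reserved points, now gives the required bound on $\mathbb E[D_J(\theta)]$.

Finally, $h(u)=\mathbb E_P[\phi\mid f=u]$ is $2\gamma$-Lipschitz. Let $P^f$ be the source feature law and $u_C$ the center of $C$. Since $\int_C(\omega_C-\omega)\,\mathrm dP^f=0$,
$$\mathbb E[\hat R(\theta)]-L_Q(w)=\sum_{C\in\mathcal C_{l_0}}\int_C\Big[(\mathbb Ea_C-\omega_C)h+(\omega_C-\omega)\big(h-h(u_C)\big)\Big]\mathrm dP^f=O(r^2).$$
This completes the proof. ∎
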